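# Necessary and Sufficient Parameter Conditions for a Penalty Method for the Static Constrained Stackelberg Problem

Claude

*Autonomous unpublished manuscript*

***Abstract*—Aiyoshi and Shimizu reduced the static constrained Stackelberg problem to one level by penalizing the gradient of the follower's barrier function. They proved convergence for convex followers with unique responses and linearly independent active gradients. This note treats nonunique responses, in the optimistic sense. We assume compactness, continuous gradients, the Mangasarian–Fromovitz condition, optimality of the follower's Kuhn–Tucker points, and strict satisfaction of the leader's constraints at nearly optimal feasible points. For every convex increasing barrier, we give a condition on the penalty parameters that is necessary and sufficient for global minimizers to converge on this whole class of problems. A second condition does the same for the convex followers in the class. Under mild additional assumptions, a modified function converges with unrestricted updates. For convex followers and the logarithmic barrier, we obtain the optimal order of error under growth and calmness assumptions.**

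## I. Introduction and Motivation

We consider the optimistic Stackelberg problem

$$\min_{(x,y)}F(x,y)\quad\text{subject to}\quad x\in X,\quad G(x,y)\le 0,\quad y\in S(x),\tag{1}$$

$$S(x)=\arg\min_y\{f(x,y)\mid g(x,y)\le 0\}.$$

The leader chooses $x$ in a closed set $X\subset R^N$, and the follower chooses $y\in R^n$. The maps $G$ and $g$ have $M\ge0$ and $m\ge1$ components. We write $F^*$ for the optimal value of (1) and $\nabla$ for the gradient in $y$. Norms are Euclidean.

Aiyoshi and Shimizu [1], who take $X=R^N$, introduce

$$P(x,y)=\sum_{i=1}^m\varphi(g_i(x,y)),\qquad p(x,y;r)=f(x,y)+rP(x,y),$$

and minimize

$$Q(x,y;t,s,r)=F(x,y)+t\Phi(G(x,y))+rP(x,y)+s\Psi(\|\nabla p(x,y;r)\|)\tag{2}$$

over $x\in X$, $G<0$, $g<0$. The three penalty functions have the following properties.

- $\varphi$ is continuously differentiable and nondecreasing on $(-\infty,0)$, and tends to $+\infty$ at $0$.
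- $\Phi$ is continuous on the open negative orthant and tends to $+\infty$ at its boundary. It is absent if $M=0$.
- $\Psi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and vanishes only at $0$.

A *schedule* is a triple of positive sequences with $t_k\to0$, $s_k\to\infty$ and $r_k\to0$. The theorem of [1] states that, along any schedule, accumulation points of minimizers of (2) solve (1). Its hypotheses include convexity of the follower's problem, linear independence of the active constraint gradients, and uniqueness of the response.

Without uniqueness that statement is false. If $s$ grows too quickly, the barrier chooses among the follower's optimal responses in place of the leader. We determine exactly how quickly $s$ may grow, for every convex increasing barrier and every $\Psi$ (Theorems 1 and 2). Table I gives the answer for the usual choices.

**TABLE I.** Necessary and sufficient conditions for convergence on all problems satisfying assumptions i)–iii) of Section II, when $\Psi(u)=u^\beta$, $\beta>0$.

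| Follower | $\varphi(g)=-\log(-g)$ | $\varphi(g)=(-g)^{-\alpha}$, $\alpha>0$ |
|---|---|---|
| Unique response | any schedule | any schedule |
| Convex | $s_kr_k^\beta\to0$ | $s_kr_k^{\beta/(1+\alpha)}$ bounded |
| Not necessarily convex | $s_k(r_k\log(1/r_k))^\beta\to0$ | $s_kr_k^{\beta/(1+\alpha)}\to0$ |

The first row contains the theorem of [1] and needs neither linear independence nor convexity. Theorem 3 modifies (2) so that every schedule works even with nonunique responses. Theorem 4 gives the optimal order of error for convex followers under growth and calmness assumptions.

The closest earlier work is the double penalty method of Ishizuka and Aiyoshi [2], which admits non-singleton reaction sets. We know that paper only through its summary, and we claim no novelty for the bare possibility of convergence without uniqueness. Penalties on the follower's optimality gap also admit nonunique responses [3]–[5]. They can cover followers outside our class, but they contain an inner optimization, which (2) does not. Gradient penalties, including exact ones, are analyzed in [4] for unconstrained followers satisfying a Polyak–Łojasiewicz inequality. Penalty weights under Hölderian growth are studied in [6] for problems without a separate leader variable.

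For the logarithmic barrier with the follower's barrier problem solved exactly, the error is $O(\sqrt r)$ for strongly convex followers [7], [8]. It is $O(r)$ at each $x$ where a linear follower responds uniquely [8]. Theorem 4 reaches $O(\sqrt r)$ under quadratic growth without uniqueness. We know of no earlier necessary and sufficient condition on the schedule. The perturbation in Lemma 1 is the device of Brøndsted and Rockafellar [9] and Ekeland [10], and the multiplier estimates for barriers go back to Fiacco and McCormick [11].

## II. Theoretical Results

Let $K=\{(x,y)\mid x\in X,\ G(x,y)\le0,\ g(x,y)\le0\}$. We use the following assumptions.

i) $F,G,f,g,\nabla f,\nabla g$ are continuous, and $K$ is compact.

ii) At every $(x,y)\in K$ there is a vector $d$ with $\langle\nabla g_i(x,y),d\rangle<0$ for all active $i$ (the Mangasarian–Fromovitz condition). If $(x,y)\in K$ satisfies the follower's Kuhn–Tucker conditions, then $y\in S(x)$.

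iii) Problem (1) is feasible, and $F^*$ is the infimum of $F$ over its feasible points with $G(x,y)<0$.

iv) $\varphi$ is convex and $\varphi'>0$.

Assumption ii) holds for convex followers with Slater points. It also holds for pseudoconvex $f$ and quasiconvex $g_i$ under the Mangasarian–Fromovitz condition. The hypotheses of [1] imply i)–iii); in particular, iii) follows from assumption vi) of [1] and the continuity of the unique response.

Put $\psi(u)=\varphi'(-u)$ for $u>0$. Then $r\psi(u)$ is the multiplier that the barrier assigns to a constraint with slack $u$. Under iv), $\psi$ is positive, nonincreasing and not integrable at $0$. Define

$$\gamma_\delta(r)=\sup_{0<u\le1}u\min\{\delta,r\psi(u)\},\qquad \omega(r)=\int_0^1\min\{1,r\psi(u)\}\,du.\tag{3}$$

Under iv), $0<\gamma_\delta(r)\le\omega(r)$ for $0<\delta\le1$. As $r\to0$, dominated convergence gives $\omega(r)\to0$, and monotone convergence gives $\omega(r)/r\to\infty$. The two schedule conditions are

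$$\lim_{\delta\downarrow0}\ \limsup_{k\to\infty}\ s_k\Psi(C\gamma_\delta(r_k))=0\quad\text{for every }C>0,\tag{4}$$

$$\lim_{k\to\infty}s_k\Psi(C\omega(r_k))=0\quad\text{for every }C>0.\tag{5}$$

We distinguish three cases.

- *Case a):* $S(x)$ has at most one point for each $x$, and the schedule is arbitrary.
- *Case b):* iv) holds, $f$ and $g$ are convex in $y$, and the schedule satisfies (4).
- *Case c):* iv) holds, and the schedule satisfies (5).

In the first two lemmas, $(x,y^*)$ is a fixed feasible point of (1), and we suppress $x$. Let $B$ be the closed ball of radius $\rho>0$ about $y^*$.

*Lemma 1:* Assume i) and ii). For $r>0$ and $\eta\ge0$, the function $p(y;r)+\eta\|y-y^*\|$ has a minimizer $y=y(r,\eta)$ on $\{y\in B\mid g(y)<0\}$. It satisfies

$$\langle\nabla p(y;r),z-y\rangle\ge-\eta\|z-y\|\quad(z\in B),\qquad\langle\nabla p(y;r),y^*-y\rangle\ge\eta\|y-y^*\|.\tag{6}$$

In particular, $\|\nabla p(y;r)\|\le\eta$ if $\|y-y^*\|<\rho$. There are $u_0,C_0>0$, independent of $r$ and $\eta$, such that $P(y)\ge-C_0$ and

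$$f(y)-f(y^*)+rP(y)+\eta\|y-y^*\|\le C_0(1+\eta)u+mr\varphi(-u)\qquad(0<u\le u_0).\tag{7}$$

Consequently, $f(y)\to f(y^*)$ and $rP(y)\to0$ as $r\to0$ with $\eta$ bounded. Under iv), there is also $C_1$ such that

$$\eta\|y-y^*\|\le C_1\omega(r)\qquad\text{for all small }r\text{ and all }\eta\le1.\tag{8}$$

*Proof:* Scale the vector $d$ of ii) so that $\langle\nabla g_i(y^*),d\rangle\le-2$ for active $i$. There are $u_0,L_0>0$ such that, for $0<u\le u_0$, the point $z(u)=y^*+ud$ lies in $B$ and satisfies

$$g_i(z(u))\le-u\quad(i=1,\dots,m),\qquad f(z(u))\le f(y^*)+L_0u.$$

So the set $\{y\in B\mid g(y)<0\}$ is nonempty. On this set $P$ is bounded below and tends to $+\infty$ when some $g_i\to0$. Hence a minimizer exists.

The derivatives of the minimized function at $y$ in the directions $z-y$ and $y^*-y$ are nonnegative, which gives (6). Comparing $y$ with $z(u)$ gives (7). Since $f(y)\ge f(y^*)$, the two limits follow from (7) by letting first $r$ and then $u$ tend to zero.

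Under iv), let $u_r=\max\{u\in(0,1]\mid r\psi(u)\ge1\}$. Then

$$\omega(r)=u_r+r[\varphi(-u_r)-\varphi(-1)].$$

In particular $u_r\le\omega(r)\le u_0$ for small $r$. Taking $u=u_r$ in (7) and using $r=o(\omega(r))$ gives (8). ∎

For a convex follower we also use the following estimate. Let $g(y)<0$, and put $u_i=-g_i(y)$ and $\lambda_i=r\psi(u_i)$. The gradient inequalities for $f$ and the $g_i$ give, for every $z$,

$$\langle\nabla p(y;r),z-y\rangle\le f(z)-f(y)+\sum_i\lambda_i\,(g_i(z)+u_i).\tag{9}$$

*Lemma 2:* Assume i) and ii), and let $\epsilon>0$. In each of cases a)–c), there are $y_k\in B$ with $g(y_k)<0$ such that

$$r_kP(y_k)\to0,\qquad\limsup_{k\to\infty}s_k\Psi(\|\nabla p(y_k;r_k)\|)\le\epsilon.$$

*Proof:* We take $y_k=y(r_k,\eta_k)$ with $\eta_k\to0$. By Lemma 1, it suffices to arrange that $\limsup s_k\Psi(\eta_k)\le\epsilon$ and that $\|y_k-y^*\|<\rho$ for large $k$.

In case a), take $\eta_k=0$. Every accumulation point of $\{y_k\}$ lies in $S(x)$, so $y_k\to y^*$.

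In case c), take $\eta_k=2C_1\omega(r_k)/\rho$ and apply (5) and (8).

In case b), choose $U\ge1$ with $-g_i\le U$ on $B$ for all $i$. Since $\psi$ is nonincreasing,

$$u\min\{\delta,r\psi(u)\}\le U\gamma_\delta(r)\qquad(0<u\le U).\tag{10}$$

Put $C=2mU/\rho$. By (4) there is $\delta\in(0,1]$ such that $\eta_k=C\gamma_\delta(r_k)$ satisfies $\limsup s_k\Psi(\eta_k)\le\epsilon$. Suppose that $\|y_k-y^*\|=\rho$ along a subsequence, to which we now restrict. Let $u_i^k$ and $\lambda_i^k$ be the slacks and multipliers at $y_k$. By (6) and (9),

$$f(z)+\sum_i\lambda_i^kg_i(z)\ge f(y_k)-\sum_i\lambda_i^ku_i^k-2\rho\eta_k\qquad(z\in B).\tag{11}$$

Taking $z=z(u_0)$ shows that $\sum_i\lambda_i^k(u_0-u_i^k)$ is bounded above. The terms with $u_i^k\ge u_0/2$ are $O(r_k)$, and each other term is at least $\lambda_i^ku_0/2$. Hence the multipliers are bounded, say by $\Lambda\ge1$, and we may assume $\lambda^k\to\bar\lambda\ge0$. By (10), $\lambda_i^ku_i^k\le\Lambda U\gamma_1(r_k)\to0$. Passing to the limit in (11) gives

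$$f(z)+\sum_i\bar\lambda_ig_i(z)\ge f(y^*)\qquad(z\in B).$$

At $z=y_k$ this reads $f(y^*)-f(y_k)\le-\sum_i\bar\lambda_iu_i^k$. Combining it with (6), with (9) at $z=y^*$, and with (10), we get for large $k$

$$\eta_k\rho\le\sum_i(\lambda_i^k-\bar\lambda_i)u_i^k\le\sum_i\min\{\delta,\lambda_i^k\}u_i^k\le mU\gamma_\delta(r_k)=\eta_k\rho/2.$$

This is a contradiction. ∎

*Lemma 3:* Assume i) and ii). Let $(x_k,y_k)\to(\bar x,\bar y)\in K$ with $g(x_k,y_k)<0$, $r_k\to0$ and $\nabla p(x_k,y_k;r_k)\to0$. Then $\bar y\in S(\bar x)$.

*Proof:* Put $\lambda_i^k=r_k\varphi'(g_i(x_k,y_k))\ge0$. Then $\nabla f+\sum_i\lambda_i^k\nabla g_i\to0$ along the sequence, and $\lambda_i^k\to0$ for each $i$ that is inactive at $(\bar x,\bar y)$. Taking the inner product with the vector $d$ of ii) at $(\bar x,\bar y)$ shows that the remaining multipliers are bounded. Any accumulation point of $\{\lambda^k\}$ is then a Kuhn–Tucker multiplier at $(\bar x,\bar y)$, and ii) applies. ∎

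We can now prove the main theorem. Write $Q_k=Q(\cdot,\cdot\,;t_k,s_k,r_k)$.

*Theorem 1:* Assume i)–iii) and one of cases a)–c). Then each $Q_k$ attains its minimum, and $\min Q_k\to F^*$. If $Q_k(x_k,y_k)-\min Q_k\to0$, then $\{(x_k,y_k)\}$ has accumulation points, and all of them solve (1).

*Proof:* The domain of $Q_k$ is nonempty by ii) and iii), and it is contained in $K$. Both barriers are bounded below on it and blow up when a constraint becomes active. So the sublevel sets of $Q_k$ are compact, the minimum is attained, and accumulation points exist.

Given $\epsilon>0$, use iii) to choose a feasible $(x,y^*)$ with $G(x,y^*)<0$ and $F(x,y^*)\le F^*+\epsilon$. Take $\rho$ so small that $G(x,\cdot)<0$ and $F(x,\cdot)\le F^*+2\epsilon$ on $B$. Then $\Phi(G(x,\cdot))$ is bounded on $B$, and Lemma 2 gives $\limsup\min Q_k\le F^*+3\epsilon$. Thus $\limsup\min Q_k\le F^*$. Since the barriers are bounded below,

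$$F(x_k,y_k)+s_k\Psi(\|\nabla p(x_k,y_k;r_k)\|)\le Q_k(x_k,y_k)+o(1)\le F^*+o(1).\tag{12}$$

*Feasibility:* $F$ is bounded on $K$ and $s_k\to\infty$, so (12) forces $\nabla p(x_k,y_k;r_k)\to0$. By Lemma 3, every accumulation point is feasible for (1).

*Optimality:* By (12), $F\le F^*$ at every accumulation point, so each one solves (1). Hence $F(x_k,y_k)\to F^*$, and (12) gives $\min Q_k\to F^*$. ∎

Neither schedule condition can be weakened.

*Theorem 2:* Fix $\varphi$ satisfying iv), the functions $\Phi$ and $\Psi$, and a schedule.

1. If (4) fails, there is a problem satisfying i)–iii), with a convex follower, for which every sequence of minimizers of $Q_k$ has an accumulation point that does not solve (1).
2. If (5) fails, the same holds for some problem satisfying i)–iii), whose follower need not be convex.

In both parts $F$ is linear and the follower's feasible set is $[0,1]^2$.

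The proof is in Section III. Table I follows by evaluating (3) for small $r$. The logarithmic barrier has

$$\gamma_\delta(r)=r,\qquad\omega(r)=r(1+\log(1/r)),$$

and the barrier $(-g)^{-\alpha}$ has

$$\gamma_\delta(r)=\delta^{\alpha/(1+\alpha)}(\alpha r)^{1/(1+\alpha)},\qquad\omega(r)=(1+1/\alpha)(\alpha r)^{1/(1+\alpha)}-r.$$

The experiments in [1] use $s_kr_k=1$. With the inverse barrier and a quadratic $\Psi$, this schedule lies exactly on the threshold: it works for every convex follower in our class, but not for every nonconvex one.

Freedom in updating the parameters was a main point of [1]. We recover it, and drop iii), by relaxing both the stationarity condition and the leader's constraints. Put $\theta=\omega(r)^{1/2}$ and $\tau=\omega(r)^{1/4}$. On the set where $x\in X$, $G_j<\tau$ for all $j$, and $g<0$, define

$$\tilde Q=F+t\sum_{j=1}^M\frac{\tau}{\tau-G_j}+rP+s\Psi\big(\max\{\|\nabla p\|-\theta,0\}\big).\tag{13}$$

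*Theorem 3:* Assume i), ii) and iv). Suppose that (1) is feasible, that $G$ is locally Lipschitz in $y$, and that the set $\bar K=\{(x,y)\mid x\in X,\ G_j\le\bar\tau\text{ for all }j,\ g\le0\}$ is compact for some $\bar\tau>0$. Then, for every schedule, $\tilde Q_k$ attains its minimum for large $k$, and the other conclusions of Theorem 1 hold for $\tilde Q_k$.

*Proof:* Let $(x,y^*)$ be any feasible point, and take $\rho=1$ and $y_k=y(r_k,\theta_k)$. By (8), $\|y_k-y^*\|\le C_1\theta_k=o(\tau_k)$. For large $k$ we therefore have $\|\nabla p(x,y_k;r_k)\|\le\theta_k$ and $G_j(x,y_k)\le\tau_k/2$. Thus

$$\tilde Q_k(x,y_k)\le F(x,y_k)+2Mt_k+r_kP(x,y_k)\to F(x,y^*).$$

For large $k$ the domain of $\tilde Q_k$ is nonempty and lies in $\bar K$, so the minimum is attained as before. We have shown that $\limsup\min\tilde Q_k\le F^*$. Hence (12) holds with $\tilde Q_k$ and the last term of (13). Since $\theta_k\to0$, we again have $\nabla p\to0$ along any sequence of approximate minimizers. Since $\tau_k\to0$, its accumulation points lie in $K$. The rest of the proof of Theorem 1 applies. ∎

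We return to (2) and estimate the error. Let $v(x)$ be the follower's optimal value and $D(x,y)=\operatorname{dist}(y,S(x))$. We add one assumption.

v) $D$ is finite and bounded on $K$. There are $\mu,L>0$ and $q\ge1$ such that, on $K$,

$$f(x,y)-v(x)\ge\mu D(x,y)^q,\qquad F(x,y)\ge F^*-LD(x,y).$$

Problem (1) has a solution $(x^*,y^*)$ with $G(x^*,y^*)<0$, and $F(x^*,\cdot)$ is Lipschitz near $y^*$.

The second inequality is a calmness condition. It is automatic if $G$ does not depend on $y$ and $F$ is uniformly Lipschitz in $y$. Constraints on $x$ alone that are active at $x^*$ can be placed in $X$.

*Theorem 4:* Assume i), ii) and v), with $f$ and $g$ convex in $y$. Let $\varphi(g)=-\log(-g)$ and $\Psi(u)=u^\beta$ with $\beta>0$. Put $\kappa=\beta(q-1)$, and let $\Delta(s)=s^{-1/(\kappa-1)}$ if $\kappa>1$ and $\Delta(s)=0$ otherwise. There are $C$ and $s_0\ge1$ such that, whenever $s\ge s_0$ and $sr^\beta$ is sufficiently small, every minimizer $(x,y)$ of (2) satisfies

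$$D(x,y)+|F(x,y)-F^*|\le C\big[t+r^{1/q}+(sr^\beta)^{1/(1+\beta)}+\Delta(s)\big].\tag{14}$$

Take $t\le r$, with $s=s_0$ if $\kappa\le1$ and $s=r^{-(\kappa-1)/q}$ if $\kappa>1$. Then the error is $O(r^\nu)$, where

$$\nu=\min\{1/q,\ \beta/(1+\beta)\}.$$

No choice of $t>0$ and $s\ge1$ gives a larger exponent on this whole class of problems.

*Proof:* Below, $C$ denotes constants independent of $t,s,r$. For the logarithmic barrier, $\lambda_iu_i=r$ in (9).

Fix $\rho$ so that $G(x^*,\cdot)<0$ and $F(x^*,\cdot)$ is Lipschitz on $B$. Put $\xi=(sr^\beta)^{1/(1+\beta)}$ and $\eta=mr/\xi$. Since $s\ge1$, we have $\xi\ge r^{\beta/(1+\beta)}$. So, when $\xi$ is small, $r$ is small, $\eta\le m$ and $\xi<\rho$.

Let $y'=y(r,\eta)$ be the point of Lemma 1 for $(x^*,y^*)$. By (6) and (9), $\eta\|y'-y^*\|\le mr$, that is, $\|y'-y^*\|\le\xi$. Hence $s\|\nabla p(x^*,y';r)\|^\beta\le s\eta^\beta=m^\beta\xi$. Taking $u=r$ in (7) gives $rP(x^*,y')\le Cr\log(1/r)\le C\xi$. Therefore $\min Q\le F^*+C(t+\xi)$.

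Now let $(x,y)$ be a minimizer, and write $w=\|\nabla p(x,y;r)\|$ and $D=D(x,y)$. The barriers are bounded below, so

$$F^*-LD+sw^\beta\le F(x,y)+sw^\beta\le F^*+E,\qquad E=C(t+\xi).\tag{15}$$

Apply (9) with $z$ the point of $S(x)$ nearest to $y$. Together with v), this gives $\mu D^q\le mr+wD$. Thus either $D\le(2mr/\mu)^{1/q}$, or $D>0$ and $w\ge\mu D^{q-1}/2$. In the latter case (15) gives $s(\mu/2)^\beta D^\kappa\le LD+E$, so

$$LD\le E\qquad\text{or}\qquad s(\mu/2)^\beta D^{\kappa-1}\le2L.$$

If $\kappa>1$, the second alternative gives $D\le C\Delta(s)$. If $\kappa\le1$, it is impossible for large $s$, because $D$ is bounded. This proves the bound on $D$. By (15), $-LD\le F(x,y)-F^*\le E$, and (14) follows.

Substituting the stated values of $s$ gives the order $r^\nu$; note that $\kappa\le1$ exactly when $\beta/(1+\beta)\le1/q$. Example 4 below shows that $\nu$ cannot be increased. ∎

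With a quadratic $\Psi$ and quadratic growth, the choice $s=r^{-1/2}$ thus gives error $O(\sqrt r)$. If $q\le3/2$, a fixed finite $s$ suffices and the error is $O(r^{2/3})$.

## III. Sharpness Results

Examples 1–3 prove Theorem 2, and Example 4 completes the proof of Theorem 4.

In Examples 1–3 we take $X=R$, let each component of $G$ be $x^2-1$, and put

$$g(y)=(-y_1,\ y_1-1,\ -y_2,\ y_2-1).$$

The function $f$ will be independent of $x$, continuously differentiable, nonnegative on the square and zero at the origin. Every Kuhn–Tucker point will be optimal. For $l=1,2$,

$$\partial_lp=\partial_lf-r\psi(y_l)+r\psi(1-y_l).\tag{16}$$

In particular, $\partial_1p\le\partial_1f$ when $y_1\le1/2$.

Suppose that there are $a,c>0$ and a subsequence of the schedule, indexed by $j$, such that

$$s_j\Psi(\|\nabla p(y;r_j)\|)\ge c\qquad\text{for all }y\in(0,1)^2\text{ with }y_1\le a.\tag{17}$$

Take $F=cy_1/2$. Then i)–iii) hold and $F^*=0$. A minimizer $y^j$ of $p(\cdot\,;r_j)$ on the open square has $\nabla p=0$. It also has $r_jP(y^j)\to0$, by Lemma 1 with $y^*=0$, $\rho=2$ and $\eta=0$. Hence $\min Q_j\le c/2+o(1)$. On the other hand, (17) gives $Q_j\ge c-o(1)$ wherever $y_1\le a$. For large $j$, every minimizer therefore has $y_1>a$, and the accumulation points of this subsequence have $F\ge ca/2>F^*$. So it suffices to construct $f$ satisfying (17).

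Suppose first that (4) fails. Then there are $C,c>0$, numbers $\delta_j\downarrow0$ and a subsequence such that

$$s_j\Psi(C\gamma_j)\ge c,\qquad\gamma_j=\gamma_{\delta_j}(r_j).$$

After passing to a further subsequence, either $\gamma_j/r_j$ is bounded or it tends to infinity.

*Example 1 (an indifferent follower):* Suppose that $\gamma_j\le C'r_j$, and take $f\equiv0$. Choose $a\le1/2$ with $\psi(a)-\psi(1/2)\ge CC'$. By (16), $\partial_1p\le-C\gamma_j$ for $y_1\le a$, so (17) holds.

*Example 2 (a convex follower):* Suppose that $\gamma_j/r_j\to\infty$. Choose $u_j\in(0,1]$ such that $\lambda_j=\min\{\delta_j,r_j\psi(u_j)\}$ satisfies $\lambda_ju_j\ge\gamma_j/2$. Then $u_j\psi(u_j)\to\infty$, so $u_j\to0$. Also $\lambda_j\to0$. Passing to a subsequence, we may assume

$$u_j\le1/2,\qquad u_{j+1}\le u_j/4,\qquad\lambda_{j+1}\le\lambda_j/2.$$

Let $\sigma$ be the convex function with $\sigma(0)=0$ and $\sigma'(z)=\min\{\max\{z,0\},1\}$. With $A=\max\{2,24C\}$ and $a=1/A$, define

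$$f(y)=\frac1{12}\sum_l\lambda_lu_l\,\sigma\!\left(\frac{3y_2}{u_l}-1-Ay_1\right).$$

The series and its derivatives converge uniformly on bounded sets. So $f$ is convex, continuously differentiable and nonnegative, and $f(0)=0$.

Let $y$ lie in the open square with $y_1\le a$. If $y_2\ge u_j$, the argument of $\sigma$ in the $j$th term is at least $1$. Every term is nonincreasing in $y_1$, so

$$\partial_1p\le-A\lambda_ju_j/12\le-C\gamma_j.$$

If $y_2<u_j$, the terms with $l<j$ have negative arguments. Hence $\partial_2f\le\frac14\sum_{l\ge j}\lambda_l\le\lambda_j/2$, while $r_j\psi(y_2)\ge\lambda_j$. For large $j$, (16) gives

$$\partial_2p\le-\frac{\lambda_j}2+r_j\psi(1/2)\le-\frac{\gamma_j}{4u_j}+o(\gamma_j)\le-C\gamma_j.$$

Thus (17) holds, and part 1 of Theorem 2 is proved.

*Example 3 (a nonconvex follower):* Suppose that (5) fails. Then $s_j\Psi(C\omega_j)\ge c$ along a subsequence, where $\omega_j=\omega(r_j)$, $c>0$ and $C\ge1$. We construct a continuously differentiable $h$ with $h(0)=0$ and $h'>0$ on $(0,1]$, together with $b_j\in(0,1/2]$ and $c_1>0$, such that along a further subsequence

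$$h'(u)\le\tfrac12r_j\psi(u)\quad(0<u\le b_j),\qquad r_j\psi(b_j)\ge4C\omega_j,\qquad h(b_j)\ge c_1\omega_j.\tag{18}$$

Write $I_j(\delta)=\int_0^1\min\{\delta,r_j\psi(u)\}\,du$, so that $I_j(1)=\omega_j$. There are two possibilities.

First suppose that, for some $\delta\in(0,1)$, we have $I_j(\delta)\le\omega_j/2$ for infinitely many $j$. For these $j$, let $b_j=\max\{u\le1\mid r_j\psi(u)\ge\delta\}$, which tends to zero. The integrands of $I_j(1)$ and $I_j(\delta)$ agree beyond $b_j$ and differ by at most $1$. Hence $b_j\ge\omega_j/2$, and (18) holds for large $j$ with $h(u)=\delta u/2$ and $c_1=\delta/4$.

Otherwise, for each $\delta\in(0,1)$ we have $I_j(\delta)>\omega_j/2$ for all large $j$. We select a subsequence inductively, starting from $\zeta_0=1/(32C)$. Given $\zeta_{j-1}\le\zeta_0$, choose the next $r_j$ so small that

$$r_j\le r_{j-1}/2\ \ (\text{if }j>1),\qquad I_j(2^{-j})>\omega_j/2,\qquad r_j\int_{\zeta_{j-1}}^1\psi(u)\,du\le\omega_j/8.$$

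The last requirement can be met because $\omega(r)/r\to\infty$. Put

$$b_j=\max\{u\le\zeta_{j-1}\mid r_j\psi(u)\ge4C\omega_j\}.$$

The integral of $r_j\psi$ over $[b_j,\zeta_{j-1}]$ is at most $4C\omega_j\zeta_0=\omega_j/8$. So the interval $(0,b_j]$ contributes more than $\omega_j/4$ to $I_j(2^{-j})$. Choose $\zeta_j\in(0,b_j/2)$ with

$$\int_{2\zeta_j}^{b_j}\min\{2^{-j},r_j\psi(u)\}\,du\ge\omega_j/4.$$

Let $\chi_j:R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,\zeta_j]$ and to $1$ on $[2\zeta_j,\infty)$. Define $h$ by $h(0)=0$ and

$$h'(u)=\frac14\sum_l\chi_l(u)\min\{2^{-l},r_l\psi(u)\},$$

where a term is zero wherever $\chi_l$ is. The series converges uniformly, and $h'>0$ on $(0,\infty)$ because $\zeta_l\to0$. For $u\le b_j$ the terms with $l<j$ vanish, and $\sum_{l\ge j}r_l\le2r_j$. Thus (18) holds with $c_1=1/16$.

With $h$ constructed, put $A=\max\{2,3C/c_1\}$, $a=1/A$, and

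$$f(y)=e^{-Ay_1}h(y_2).$$

On the square, $\partial_2f>0$ whenever $y_2>0$. So every Kuhn–Tucker point has $y_2=0$ and is optimal. Let $y$ lie in the open square with $y_1\le a$. If $y_2\ge b_j$, then

$$\partial_1p\le-Ac_1\omega_j/e\le-C\omega_j.$$

If $y_2<b_j$, then (16) and (18) give, for large $j$,

$$\partial_2p\le-\tfrac12r_j\psi(b_j)+r_j\psi(1/2)\le-2C\omega_j+o(\omega_j)\le-C\omega_j.$$

Thus (17) holds, and the proof of Theorem 2 is complete. ∎

*Example 4 (order of the error):* Take $X=\{0\}$, $M=0$ and $g(y)=(-y,y-1)$, with $\varphi$ and $\Psi$ as in Theorem 4. Both problems below satisfy i), ii) and v), with $F^*=0$.

If $\kappa>1$, take $f=|y|^q$ and $F=-y$, so that $D=y$. The increasing function $p'$ has a zero $y_r<1/2$, given by $qy_r^q=r(1-2y_r)/(1-y_r)$. Hence $y_r\sim(r/q)^{1/q}$ as $r\to0$. All terms of $Q$ decrease on $(0,y_r]$. So every minimizer has $D\ge y_r$, whatever the value of $s$.

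If $\kappa\le1$, take $f\equiv0$ and $F=y$. On $(0,1/4]$ we have $2r/(3y)\le-p'\le r/y$ and $p''\ge r/y^2$. Therefore

$$Q'(y)\le1-c_\beta\,sr^\beta y^{-\beta-1},\qquad c_\beta=\beta\min\{1,(2/3)^{\beta-1}\}.$$

Every minimizer has $F-F^*=y\ge\min\{1/4,(c_\beta sr^\beta)^{1/(1+\beta)}\}$. For $s\ge1$ this is at least a constant multiple of $r^{\beta/(1+\beta)}$. So the exponent $\nu$ is optimal in both cases. ∎

Two questions remain open. First, Theorem 2 concerns the worst case over problems with continuous gradients. Smoother data may permit faster growth of $s$, although not for convex followers with the logarithmic barrier, where the linear Example 1 already forces (4). Second, as in [1], the results concern global or nearly global minimizers of a generally nonconvex function. They do not describe the stationary points at which a local method may stop.
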